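# The Trade-off between Training Data, Validation Data and Computation in Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of stochastic bilevel optimization (SBO) give dimension-free bounds on the validation gap under first-order smoothness alone. We ask how much data is needed to solve the population bilevel problem under such assumptions. Let $d$ be the outer dimension, let $\rho\in[0,\infty]$ be the Lipschitz constant of the inner Hessian, and let $Q$ be the number of points at which the losses may be examined. Fix the target accuracy. If the outer loss has a Hölder continuous gradient, a constant number of validation samples suffices, and the optimal number of training samples is
$$\Theta\big(1+\min\{\rho^2,\ \sqrt d+d/\log Q\}\big).$$
Thus, without a Lipschitz Hessian, no algorithm has a dimension-free guarantee. The problem can be solved from $\Theta(\sqrt d)$ samples, but every method with polynomially many queries needs $\Omega(d/\log d)$. If the outer loss is only Lipschitz, the validation size $m_1$ and the training size $m_2$ multiply: the threshold is $m_2\min\{m_1,m_2,\log Q\}\asymp d$, up to one logarithm. The upper bounds cover nonconvex bilevel objectives, and the lower bounds hold for smooth convex ones.

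## 1 Introduction

This paper studies the sample complexity of the SBO problem
$$
\min_{x\in\mathbb R^{d}}R(x)=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}G(x,y).\tag{1}
$$
Here $F=\mathbb E_\xi f(\cdot\,;\xi)$ is the outer risk and $G=\mathbb E_\zeta g(\cdot\,;\zeta)$ is the inner risk. A learner receives $m_1$ validation samples $\xi$ and $m_2$ training samples $\zeta$. Hyperparameter optimization, data reweighting and meta learning all take this form.

Bao et al. [2021] analyzed the generalization of unrolled differentiation (UD) through uniform stability, assuming three derivatives of the inner loss. Zhang et al. [2024] treated single-timescale and two-timescale SGD (SSGD and TSGD) through on-average argument stability. They need only Lipschitz gradients, and they also consider outer losses with Hölder continuous gradients. Both works obtain dimension-free bounds on the difference between the population and empirical *validation* risks.

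Problem (1) asks for more, since $y^*(x)$ depends on the training *distribution*. Dimension-free guarantees for (1) are known when the inner Hessian is Lipschitz [Ghadimi and Wang, 2018; Ji et al., 2021]. For single-level problems they hold for all Lipschitz losses [Zhang et al., 2020; Cutkosky et al., 2023]. It is therefore natural to expect that the weaker assumptions of Zhang et al. [2024] also suffice to solve (1) from a dimension-free amount of data. We show that they do not, and we determine what is needed.

- **Training data.** For every fixed accuracy we find the optimal training size, up to constant factors, as a joint function of $d$, $\rho$ and $Q$. The answer exhibits an unconditional trade-off between samples and queries.
- **Validation data.** The validation size is dimension-free for every Hölder exponent $\alpha>0$. At $\alpha=0$, the *product* $m_1m_2$ must reach the dimension, up to a logarithm.
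- **Algorithm.** The dimension-dependent bounds are attained by restarting a randomly perturbed UD method and selecting a run on held-out data. With $e^\Lambda$ restarts, it needs only $O(\Lambda+d/\Lambda)$ training samples.

We compare these results with the closest work in three respects.

- *Quantity controlled.* The stability bounds above hold the training set fixed. El Khoury et al. [2025] account for both samples through uniform convergence, for kernel problems with $C^3$ losses. We characterize what any algorithm can achieve on (1).
- *Resources counted.* Recent lower bounds for SBO determine the accuracy dependence for oracles that use fresh randomness at each call, under a Lipschitz Hessian [Gu et al., 2026; Pan and Yang, 2026]. We count samples and queries separately and allow unlimited reuse of samples.
- *Analysis tool.* Hiding a direction inside a thin slab is an idea from approximately convex optimization [Singer and Vondrák, 2015; Risteski and Li, 2016], where an adversary corrupts function values. Here the effect must arise from unbiased samples of smooth losses, and it must survive unlimited computation.

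## 2 Problem Formulation

The validation and training sets are independent i.i.d. samples from $\mathbb D_1$ and $\mathbb D_2$, with $m_1,m_2\ge1$. Norms are Euclidean or operator norms. Fix $L\ge\mu>0$, $\alpha\in[0,1]$ and $\rho\in[0,\infty]$.

**Assumption 1 (Outer Function).** Each $f(\cdot\,;\xi)$ is nonnegative and jointly $L$-Lipschitz, with $f(0,0;\xi)\le L$. If $\alpha>0$, it is differentiable and its gradient is $\alpha$-Hölder with constant $L$.

**Assumption 2 (Inner Function).** Each $g(\cdot\,;\zeta)$ has a jointly $L$-Lipschitz gradient, is $\mu$-strongly convex in $y$, and satisfies $\|\nabla_yg(x,0;\zeta)\|\le L$ for all $x$. If $\rho<\infty$, it has a $\rho$-Lipschitz Hessian.

For $\alpha=1$ and $\rho=\infty$, this is the level of smoothness assumed by Zhang et al. [2024]. We bound the inner gradient only at $y=0$, because a global bound is incompatible with strong convexity.

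Write $\kappa=L/\mu$ and $B=L(1+\kappa)$. The function $R$ is $B$-Lipschitz (Appendix B), but it need not be differentiable.

**Definition 1 (Stationarity [Goldstein, 1977]).** Let $\partial_rR(x)$ be the convex hull of the Clarke subgradients of $R$ at points within distance $r$ of $x$. Put $\Gamma_r(x)=\min\{\|v\|:v\in\partial_rR(x)\}$.

**Definition 2 (Queries).** A query is a point $(x,y)$. Its answer is the germ at that point of every sampled loss $f(\cdot\,;\xi_i)$ and $g(\cdot\,;\zeta_i)$. In particular, it contains all values and all existing derivatives. A learner with budget $Q<\infty$ may be randomized, and it accesses the instance only through at most $Q$ adaptive queries. A learner with $Q=\infty$ is given $f$, $g$ and both samples outright.

**Definition 3 (Tasks).** Let $0<\epsilon\le1$.

- The *stationarity task* is to return $\hat x$ with $\Gamma_\epsilon(\hat x)\le\epsilon$.
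- The *excess risk task* is to return $\hat x$ with $R(\hat x)\le\min_{\|x\|\le1}R(x)+\epsilon$, under the promise that $R$ is convex.

A task is *solvable with* $(m_1,m_2,Q)$ if some learner succeeds with probability at least $2/3$ on every instance of it satisfying Assumptions 1 and 2, for every $d_2$.

## 3 Quantitative Relationship between Samples and Queries

Below, $L_0$ and $\epsilon_0$ are absolute constants, and $d/\log\infty=0$.

**Theorem 1.** Fix $L\ge L_0$, $\mu\le1/2$, $\alpha\in[0,1]$ and $\epsilon\le\epsilon_0$. There are $c,C>0$, depending only on these four numbers, such that the following holds for both tasks, all $d$, and all $Q\in[C\log^2(2d),\infty]$.

**(I)** Let $\alpha>0$ and $\rho\in[0,\infty]$, and put
$$m^*=1+\min\Big\{\rho^2,\ \sqrt d+\frac d{\log Q}\Big\}.$$
The task is solvable if $m_1\ge C$ and $m_2\ge Cm^*$. It is not solvable if $m_2<cm^*$, however large $m_1$ is.

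**(II)** Let $\alpha=0$ and $\rho=\infty$. The task is solvable if $m_1,m_2\ge C$ and
$$m_2\cdot\min\{m_1,\ m_2,\ \log Q\}\ge Cd.$$
It is not solvable if $m_2\cdot\min\{m_1\log(2m_2),\ m_2,\ \log Q\}<cd$.

**Table 1.** Optimal training size at fixed accuracy when $\rho=\infty$.

| Outer loss | Queries $Q$ | Validation size | Training size |
|---|---|---|---|
| $\alpha>0$ | $d^a$, $a>0$ | any $m_1\ge C$ | $\Theta(d/\log d)$ |
| $\alpha>0$ | $\exp(d^a)$, $0<a\le\frac12$ | any $m_1\ge C$ | $\Theta(d^{1-a})$ |
| $\alpha>0$ | $\infty$ | any $m_1\ge C$ | $\Theta(\sqrt d)$ |
| $\alpha=0$ | $\infty$ | any $m_1\ge C$ | $\widetilde\Theta(\sqrt d+d/m_1)$ |

**Remark 1.** In the hard instances for (I), $f$ does not depend on $\xi$. The validation gap of Bao et al. [2021] and Zhang et al. [2024] is therefore zero for every algorithm. Yet when $\rho=\infty$, SSGD, TSGD, UD and all other methods with polynomially many queries need $\Omega(d/\log d)$ training samples.

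**Remark 2.** Part (I) gives the Hessian constant a statistical meaning. The optimal training size grows like $\rho^2$ until the dimension takes over. This happens at $\rho\asymp d^{1/4}$ for unrestricted learners and at $\rho\asymp\sqrt{d/\log d}$ for learners with polynomially many queries.

## 4 Sample Complexity Analysis for Stochastic Bilevel Optimization

Theorem 1 follows from the two theorems of this section, which also make the dependence on $\epsilon$ explicit. All proofs are in the appendices.

### 4.1 Upper Bounds for Restarted UD

For a training batch $S$, let $G_S$ be the empirical inner risk. Let $\hat y_S(x)$ be the result of $\lceil\kappa\log(2|S|)\rceil$ gradient steps of size $1/L$ on $G_S(x,\cdot)$, started at $0$. Put $\bar\alpha=\alpha$ if $\alpha>0$, and $\bar\alpha=1$ otherwise. Given $\eta\in(0,1]$ and $\Lambda\in[1,d]$, set
$$
T=\lceil\eta^{-2}\rceil,\qquad \tau=\eta\sqrt{\Lambda/(Td)},\qquad N=\lceil9\eta^{-3}e^\Lambda\rceil,\qquad r=\eta^{1/\bar\alpha}/3,
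$$
$$
K=\lceil(r\eta)^{-1}\rceil,\qquad n=\lceil(r\tau\eta)^{-2}\rceil,\qquad n'=\lceil(r\eta)^{-2}\log(2N)\rceil .
$$

**Algorithm 1 (One run).** The input is a list of $B$-Lipschitz functions $\hat h_1,\dots,\hat h_T$. Start from $z_1=0$, and let $\Pi$ be the projection onto the unit ball.

1. For $t=1,\dots,T$, draw $s_t\sim U[0,1]$ and $Z_t\sim\mathcal N(0,\eta^2I/d)$, and set
$$z_{t+1}=\Pi\Big(z_t-\frac{\nabla\hat h_t(s_tz_t+Z_t)}{B\sqrt T}\Big).$$
2. Return a uniformly chosen element of $z_1,\dots,z_T$.

**Algorithm 2 (Restarted UD).** Start from $x_0=0$. For $k=0,\dots,K-1$, do the following, always drawing unused samples.

1. If $\alpha=0$, put $\bar f=f$. Otherwise draw a training batch $S$ of size $n$, let $\bar v$ be the mean of $\nabla f(x_k,\hat y_S(x_k);\xi)$ over $T$ validation samples, and put $\bar f(x,y)=\langle\bar v,(x,y)\rangle$. In this case steps 2 and 4 need no validation samples.
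2. For $t\le T$, draw a training batch $S_t$ of size $n$ and a validation sample $\xi_t$. Put
$$\hat h_t(z)=r^{-1}\bar f\big(x_k+rz,\ \hat y_{S_t}(x_k+rz);\ \xi_t\big).$$
3. Run Algorithm 1 independently $N$ times on these same functions, obtaining $z^1,\dots,z^N$.
4. Draw a training batch $S'$ and a validation batch, each of size $n'$. Among the points $x_k+rz^i$, let $x_{k+1}$ minimize the validation mean of $\bar f(x,\hat y_{S'}(x);\xi)$.

Return a uniformly chosen element of $x_0,\dots,x_{K-1}$.

The gradients in Algorithm 1 exist almost surely. Each is determined by one query per inner iterate. For $f\in C^1$ and $g\in C^2$, it is computed by ordinary backpropagation.

A single run combines the online-to-nonconvex conversion of Cutkosky et al. [2023] with randomized smoothing [Duchi et al., 2012]. The new ingredient is the next lemma, which shows that restarts compensate for bias.

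**Lemma 1.** Let $h$ be $B$-Lipschitz. Let $\hat h_1,\dots,\hat h_T$ be independent random $B$-Lipschitz functions with $|\mathbb E\hat h_t(z)-h(z)|\le\delta$ for every $z$. Suppose that some $e$ with $\|e\|\le1$ and some $\Gamma\in\mathbb R$ satisfy
$$h(z+\tau e)-h(z)\le-\tau\Gamma\qquad\text{for all }\|z\|\le2.\tag{2}$$
Then the outputs of $N$ runs satisfy
$$\mathbb E\min_{i\le N}h(z^i)-h(0)\le-\Gamma+10B\eta+4\delta/\tau .$$

**Theorem 2.** Let Assumptions 1 and 2 hold. Put $A=C\epsilon^{-9-3/\bar\alpha}$, where $C$ is large and depends only on $L,\mu,\alpha$.

**(I)** For every $\Lambda\in[1,d]$, both tasks are solvable with
$$m_2\le A(\Lambda+d/\Lambda),\qquad Q\le Ae^\Lambda\log(2d).$$
The validation size is $m_1\le A$ if $\alpha>0$, and $m_1\le A\Lambda$ if $\alpha=0$.

**(II)** If $\alpha>0$ and $\rho<\infty$, both tasks are solvable with $m_1\le A$, $m_2\le A(1+\rho^2)$ and $Q\le A\log(2+\rho)$.

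**Remark 3.** A batch of size $n$ gives values of $R$ with bias $O(n^{-1/2})$, although its hypergradients may be uninformative at typical points. They become useful if the perturbation is shifted by about $n^{-1/2}$ in a descent direction. A run behaves as if it had been shifted with probability $e^{-O(d/n)}$. Selecting among $e^{O(d/n)}$ runs costs $O(d/n)$ further samples, and the total $n+d/n$ is smallest at $n=\sqrt d$. Part (II) uses the classical implicit hypergradient [Ghadimi and Wang, 2018] and is included to track $\rho$.

### 4.2 Lower Bounds for Arbitrary Learners

**Theorem 3.** There are absolute constants $c,C,L_0,\epsilon_0>0$ with the following property. Let $L\ge L_0$, $\mu\le1/2$ and $\epsilon\le\epsilon_0$, and suppose that either task is solvable with $(m_1,m_2,Q)$.

**(I)** If $\mathfrak m=\min\{\rho^2\epsilon^2,\sqrt d\}\ge C$, then $m_2\ge c\,\mathfrak m/\epsilon^2$.

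**(II)** If $2\le Q<\infty$ and $\mathfrak m=\min\{\rho^2\epsilon^2,d/\log Q\}\ge C$, then $m_2\ge c\,\mathfrak m/\epsilon^2$.

**(III)** If $\alpha=0$, then $m_1m_2\log(2m_2)\ge cd$, even when $\rho=0$.

In all hard instances, $R$ is smooth and convex and $d_2\le2d+1$. In those for (I) and (II), $f$ is convex and deterministic, and every $g(\cdot\,;\zeta)$ is $C^\infty$ with $\frac12I\preceq\nabla^2g\preceq\frac32I$ jointly in $(x,y)$.

**Remark 4.** The hard objectives contain a linear term $\langle x,\theta\rangle$. A gate built into the loss produces this term, and it opens only when part of the inner variable matches a key. Inside a thin slab orthogonal to $\theta$, the key is too small to estimate. Outside the slab it is visible, but a query rarely lands there. To defeat unlimited queries, we superpose exponentially many decoy directions. A restricted isometry keeps the resulting loss smooth.

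## 5 Conclusion

First-order smoothness suffices to control the validation gap without reference to the dimension, but it does not suffice to solve the bilevel problem in that way. Theorem 1 gives the price in training data, validation data and queries.

Two gaps remain. The bounds are sharp in $d$, $\rho$ and $Q$ at fixed accuracy, but the powers of $1/\epsilon$ in Theorems 2 and 3 do not match. The product law at $\alpha=0$ also has a gap of $\log m_2$.

## Appendix A: Proof of Lemma 1

Let $\phi$ be Lipschitz, let $V$ have a density, let $a$ be a fixed vector, and let $s\sim U[0,1]$ be independent of $V$. Rademacher's and Fubini's theorems give
$$\mathbb E\langle\nabla\phi(V+sa),a\rangle=\mathbb E[\phi(V+a)-\phi(V)].\tag{3}$$

**A guided run.** For the analysis only, replace $Z_t$ by $Z_t+\tau U_te$, with independent $U_t\sim U[0,1]$. Write $g_t=\nabla\hat h_t(s_tz_t+Z_t+\tau U_te)$. The iterate $z_t$ is independent of $(\hat h_t,s_t,Z_t,U_t)$. Also $\mathbb E\|Z_t\|\le\eta$ and $\tau\le\eta$.

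Apply (3) in $s_t$, with $V=Z_t+\tau U_te$:
$$\mathbb E\langle g_t,z_t\rangle=\mathbb E[\hat h_t(z_t+V)-\hat h_t(V)]\ge\mathbb E h(z_t)-h(0)-2\delta-4B\eta .$$
Apply (3) in $U_t$, with $V'=s_tz_t+Z_t$:
$$\mathbb E\langle g_t,e\rangle\le\frac{\mathbb E[h(V'+\tau e)-h(V')]+2\delta}\tau\le-\Gamma+2B\eta+\frac{2\delta}\tau .$$
The last step uses (2) when $\|Z_t\|\le1$. The complementary event has probability at most $\eta$. On it, the difference quotient is at most $B\le-\Gamma+2B$, since (2) forces $\Gamma\le B$.

Expanding $\|z_{t+1}-e\|^2$ and telescoping gives the usual regret bound
$$\sum_{t\le T}\langle g_t,z_t-e\rangle\le B\sqrt T.\tag{4}$$
Let $X=h(\text{output})-h(0)\in[-B,B]$. Let $\bar X$ be its mean in a guided run, conditionally on $\hat h_1,\dots,\hat h_T$. The last three displays yield
$$\mathbb E\bar X\le-\Gamma+7B\eta+4\delta/\tau.\tag{5}$$

**Removing the guide.** Fix $\hat h_1,\dots,\hat h_T$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the random inputs of an ordinary run and of a guided run. Let $\mathcal E=\{X\le\bar X+B\eta\}$. Markov's inequality for $X+B$ gives $\mathbb P'(\mathcal E)\ge\eta/(2+\eta)\ge\eta/3$.

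For fixed $(U_t)$, the Gaussian likelihood ratio has second moment
$$\exp\Big(\frac{d\tau^2\|e\|^2}{\eta^2}\sum_tU_t^2\Big)\le e^\Lambda$$
under $\mathbb P$. By Jensen's inequality, the same bound holds for $d\mathbb P'/d\mathbb P$. The Cauchy–Schwarz inequality then gives $\mathbb P(\mathcal E)\ge e^{-\Lambda}\eta^2/9$.

All $N$ ordinary runs therefore miss $\mathcal E$ with probability at most $e^{-1/\eta}\le\eta$. The conditional mean of the smallest $X$ is at most $\bar X+B\eta+2B\eta$. Now use (5). ∎

## Appendix B: Proof of Theorem 2

In this appendix, $C$ depends only on $L,\mu,\alpha$.

**Lemma 2.** The maps $y^*$ and $\hat y_S$ are $\kappa$-Lipschitz, and $\|y^*(x)\|\le\kappa$. For any fixed points $x^1,\dots,x^N$,
$$\mathbb E\max_i\|\hat y_S(x^i)-y^*(x^i)\|\le C\sqrt{\log(2N)/|S|}.$$

*Proof.* A gradient step on $G$ or $G_S$ is $1$-Lipschitz in $x$ and a $(1-1/\kappa)$-contraction in $y$. Hence the iterates and their limits are $\kappa$-Lipschitz in $x$. Assumption 2 bounds the norms of the minimizers by $\kappa$. So $\hat y_S(x)$ is within $\kappa/|S|$ of the minimizer of $G_S(x,\cdot)$.

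That minimizer is within $\|\nabla_yG_S(x,y^*(x))\|/\mu$ of $y^*(x)$. This gradient is an average of independent centered vectors of norm at most $B$. Its norm has mean at most $B/\sqrt{|S|}$. By the bounded differences inequality, the norm is sub-Gaussian with variance proxy $B^2/|S|$. The sub-Gaussian maximal inequality completes the proof. ∎

In particular, $R$ is $B$-Lipschitz, $R\ge0$ and $R(0)\le B$.

**Stationarity in (I).** Condition on $x_k$. Put $\iota(z)=(x_k+rz,\,y^*(x_k+rz))$ and
$$h_0(z)=r^{-1}F(\iota(z)),\qquad h(z)=r^{-1}\mathbb E_\xi\bar f(\iota(z);\xi).$$
On the ball $\|z\|\le3$, the function $h-h_0$ is $\chi$-Lipschitz. Here $\chi=0$ if $\alpha=0$, and otherwise
$$\chi=(1+\kappa)\Big[\|\bar v-\nabla F(\iota(0))\|+L\big(3r(1+\kappa)\big)^\alpha\Big].$$
In the latter case, Lemma 2 and $n\ge r^{-2}$ give $\mathbb E\chi\le C(T^{-1/2}+r^\alpha)\le C\eta$.

Let $v_0$ be the element of least norm in $\partial_{3r}R(x_k)$. Put $e=-v_0/\|v_0\|$, or $e=0$ if $v_0=0$. Every $v\in\partial_{3r}R(x_k)$ satisfies $\langle v,e\rangle\le-\Gamma_{3r}(x_k)$. By the mean value theorem for Clarke subgradients, $h$ satisfies (2) with $\Gamma=\Gamma_{3r}(x_k)-\chi$.

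Given $\bar f$, the functions $\hat h_t$ are independent and $B$-Lipschitz. By Lemma 2, their bias is $\delta\le C/(r\sqrt n)\le C\tau\eta$. Lemma 1 gives
$$\mathbb E\big[\min_ih(z^i)-h(0)\big]\le-\Gamma_{3r}(x_k)+C\eta .$$

The batches in step 4 are independent of the candidates. Divide the scores by $r$. By Lemma 2, replacing $\hat y_{S'}$ by $y^*$ changes the scores by an amount whose expected maximum is at most $Cr^{-1}\sqrt{\log(2N)/n'}\le C\eta$. After this replacement, subtract the score of $z=0$, which is the same for every candidate. What remains is an average of $n'$ independent variables bounded by $B$, with mean $h(z^i)-h(0)$. By Hoeffding's lemma, the expected maximal deviation is again at most $C\eta$.

Selection therefore loses at most $C\eta$ in expectation. Passing from $h$ to $h_0$ costs $\chi$, so
$$\mathbb E[R(x_{k+1})\mid x_k]\le R(x_k)-r\,\Gamma_{3r}(x_k)+Cr\eta.\tag{6}$$
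Summing over $k$ gives $\mathbb E\,\Gamma_{3r}(\hat x)\le B/(rK)+C\eta\le C_1\eta$ for some $C_1\ge1$. Take $\eta=\epsilon/(3C_1)$. Then $3r\le\epsilon$, so $\Gamma_\epsilon\le\Gamma_{3r}$. Markov's inequality gives success with probability at least $2/3$.

**Resources in (I).** We have $n\le Cr^{-2}\eta^{-6}d/\Lambda$ and $n'\le Cr^{-2}\eta^{-3}\Lambda$. Hence
$$m_2\le K\big((T+1)n+n'\big)\le Cr^{-3}\eta^{-9}(\Lambda+d/\Lambda).$$
The validation size is $KT$ if $\alpha>0$, and $K(T+n')$ if $\alpha=0$. The number of queries is at most $CKNT\log(2d/\eta)$. These quantities satisfy the stated bounds.

**Stationarity in (II).** Take $n=\lceil(1+\rho)^2r^{-2}\rceil$. Use a single run with $Z_t=0$, and omit the selection. Replace the gradient by
$$g_t=\bar v_x-\hat H_{xy}\hat H_{yy}^{-1}\bar v_y,\qquad \hat H=\nabla^2G_{S_t}(x,\hat y_{S_t}(x)),\quad x=x_k+rs_tz_t .$$
Then $\|g_t\|\le B$. The same formula with $H=\nabla^2G(x,y^*(x))$ gives $\nabla h(s_tz_t)$. With $q=H_{yy}^{-1}\bar v_y$ and $\Delta=\hat H-H$, we have
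$$g_t-\nabla h(s_tz_t)=-\Delta_{xy}q+\hat H_{xy}\hat H_{yy}^{-1}\Delta_{yy}q .$$

The vector $q$ is independent of $S_t$, and $\|q\|\le\kappa$. Moving the empirical Hessian from $\hat y_{S_t}(x)$ to $y^*(x)$ changes it by at most $\rho\|\hat y_{S_t}(x)-y^*(x)\|$. The remaining part of $\Delta\cdot(0,q)$ is an average of bounded independent centered vectors. Thus
$$\mathbb E\|g_t-\nabla h(s_tz_t)\|\le C(1+\rho)/\sqrt n\le C\eta .$$
Moreover $\mathbb E\langle\nabla h(s_tz_t),z_t\rangle=\mathbb E[h(z_t)-h(0)]$, and $\langle\nabla h,e\rangle\le-\Gamma_{3r}(x_k)+\chi$ on the unit ball. So (4) yields (6), and we conclude as before. The algorithm uses $KT$ validation samples, $K(T+1)n$ training samples and $O(KT\log(2n))$ queries.

**Excess risk.** Add $\epsilon'\sqrt{1+\|x\|^2}$ to $f$, where $\epsilon'=\epsilon/(2B+5)$. The assumptions then hold with $L+2$ in place of $L$. Solve the stationarity task at accuracy $\epsilon'$ for the new objective $\tilde R$, which is convex and $(B+1)$-Lipschitz.

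Every $v\in\partial_{\epsilon'}\tilde R(\hat x)$ satisfies
$$\tilde R(x)\ge\tilde R(\hat x)+\langle v,x-\hat x\rangle-2(B+1)\epsilon'\quad\text{for all }x.$$
Choose $\|v\|\le\epsilon'$ and $\|x\|\le1$. The added term absorbs $\epsilon'\|\hat x\|$, and we get $R(\hat x)\le R(x)+(2B+5)\epsilon'=R(x)+\epsilon$. ∎

## Appendix C: The Hard Instances

In Appendices C and D, all constants are absolute. Fix a $C^\infty$ function $\beta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For a unit vector $\theta$, define
$$\pi(x)=\beta(\|x\|^2)\,x,\qquad\Phi_\theta(x)=\langle\pi(x),\theta\rangle+D\sqrt{1+\|x\|^2}.$$

**Lemma 3.** There are constants $D\ge2$ and $c_0>0$ such that $\Phi_\theta$ is convex with minimizer $-\lambda\theta$, where $\lambda=(D^2-1)^{-1/2}$. If $R=\text{const}+\nu\Phi_\theta$ with $0<\nu\le1$ and $\epsilon\le c_0\nu$, then every solution of either task lies within $\lambda/4$ of $-\lambda\theta$.

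*Proof.* The first term of $\Phi_\theta$ has a bounded Hessian and vanishes for $\|x\|\ge\sqrt2$. The Hessian of the second is at least $D(1+\|x\|^2)^{-3/2}I$. For large $D$, the function $\Phi_\theta$ is therefore convex, and it is $1$-strongly convex on $\|x\|\le2$. Its gradient vanishes at $-\lambda\theta$.

Put $\ell=\min\{1,\|x+\lambda\theta\|\}$. Restricting to the ray from the minimizer through $x$ gives $\|\nabla\Phi_\theta(x)\|\ge\ell$ and $\Phi_\theta(x)-\min\Phi_\theta\ge\ell^2/2$. Since the Hessian is bounded, $\Gamma_\epsilon(x)\ge\nu(\ell-C\epsilon)$. Both tasks thus force $\ell\le\lambda/4$ when $c_0$ is small. ∎

Let $0<t\le1$. A family of unit vectors $\theta_j\in\mathbb R^d$ and $e_j\in\mathbb R^M$, for $j\le N$, is *$t$-admissible* if the following two conditions hold.

- **(a)** For $i\ne j$, both $|\langle\theta_i,\theta_j\rangle|$ and $|\langle e_i,e_j\rangle|$ are at most $1/2$.
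- **(b)** For $\|z\|\le3$, the set $\mathcal A(z)=\{j:|\langle z,\theta_j\rangle|\ge t\}$ satisfies $\sum_{j\in\mathcal A(z)}\theta_j\theta_j^\top\preceq2I$.

Condition (b) implies $|\mathcal A(z)|\le18/t^2$.

**Lemma 4.** There are constants $M_0$ and $c_1\in(0,1]$ with the following property. If $M_0\le M\le c_1dt^2$, there is a $t$-admissible family with $N=\lfloor e^{M/20}\rfloor$ and $e_j\in\{\pm M^{-1/2}\}^M$.

*Proof.* By Hoeffding's inequality, random $e_j$ violate (a) with probability at most $N^2e^{-M/8}<1$.

For the $\theta_j$ we use the restricted isometry theorem for sign matrices [Baraniuk et al., 2008]. It gives, whenever $d\ge Cs\log(2N)$, a family of $N$ vectors in $\{\pm d^{-1/2}\}^d$ such that the Gram matrix of any $s$ or fewer has spectrum in $[1/2,3/2]$. Take $s=\lceil14/t^2\rceil$. This gives (a).

If $\mathcal A(z)$ contained $s$ indices, summing over them would give $14\le\sum\langle z,\theta_j\rangle^2\le\frac32\cdot9$, which is false. So $|\mathcal A(z)|<s$, and (b) follows. ∎

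**The losses.** Fix a $t$-admissible family, a number $b\in(0,1]$ and a small constant $\gamma\in(0,1)$. Write
$$y=(v,u,w)\in\mathbb R^d\times\mathbb R^M\times\mathbb R,\qquad k=(v,u).$$
The vector $k$ is the key of Remark 4. Let $\Pi_j$ be the orthogonal projection onto the span of $(\theta_j,0)$ and $(0,e_j)$. A training sample is $\zeta=(s,\sigma)$, where $s\in[-1,1]^N$, $\sigma\in\mathbb R^M$ and $\|\sigma\|\le1$. Define
$$\psi(a)=\tfrac12a^2\big(1-\beta(a^2/t^2)\big),\qquad H_s(z)=\beta(\|z\|^2/4)\sum_js_j\,\psi(\langle z,\theta_j\rangle).$$
With $p_j=\frac{\gamma b}{10}\langle\pi(x),\theta_j\rangle$ and $\delta=\frac{\gamma bt}{10}$, define the gates
$$P_j(x,y)=p_jw\;\beta\!\left(\frac{10\|k-\Pi_jk\|^2+p_j^2+w^2+\delta^2}{\|k\|^2}\right)\beta(\|k\|^2),$$
setting $P_j=0$ when $k=0$. Finally, put $\nu=\gamma^2b/10$ and
$$
\begin{aligned}
g(x,y;\zeta)&=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\gamma\Big[H_s(x+v)+\langle\sigma,u\rangle+\sum_jP_j(x,y)\Big],\\
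f(x,y)&=\nu D\sqrt{1+\|x\|^2}+\phi(w).
\end{aligned}\tag{7}
$$
Here $\phi(w)=w+2$ for $w\ge-1$, and $\phi(w)=(w+3)_+^2/4$ otherwise. The function $f$ is convex. It satisfies Assumption 1 for every $\alpha$, with an absolute constant $L$.

**Lemma 5.** For a small enough absolute constant $\gamma$, the following hold.

**(I)** Every $g(\cdot\,;\zeta)$ is $C^\infty$, with $\frac12I\preceq\nabla^2g\preceq\frac32I$, $\|\nabla_yg(x,0;\zeta)\|\le1$ and $\|\nabla^3g\|\le C/(bt)$.

**(II)** If $\mathbb Es_j=b\mathbf 1\{j=J\}$ and $\mathbb E\sigma=bt\,e_J$, then $R=2+\nu\Phi_{\theta_J}$ on all of $\mathbb R^d$.

*Proof of (I).* The function $\psi$ vanishes on $[-t,t]$. It satisfies $|\psi^{(i)}(a)|\le C|a|^{2-i}$ for $i\le2$, and $|\psi'''|\le C/t$.

Let $\|z\|\le3$ and let $z'$ be a unit vector. Put $a_j=\langle z,\theta_j\rangle$ and $a_j'=\langle z',\theta_j\rangle$. Consider the derivatives of $\sum_js_j\psi(a_j)$ in direction $z'$, of orders $0,1,2,3$. They are bounded by $C$ times, respectively,
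$$\sum a_j^2,\qquad\sum|a_ja_j'|,\qquad\sum a_j'^2,\qquad t^{-1}\sum|a_j'|^3,$$
with all sums over $\mathcal A(z)$. The cutoff in $H_s$ is supported in $\|z\|<3$. By (b), we get $\|\nabla^iH_s\|\le C$ for $i\le2$ and $\|\nabla^3H_s\|\le C/t$.

Next, omit the factor $\beta(\|k\|^2)$ from $P_j$, and regard the rest as a function $P^0$ of $\omega=(p_j,k,w,\delta)$. It is homogeneous of degree two. On its support $\|\omega\|^2\le3\|k\|^2$, so it is smooth away from $\omega=0$.

On the unit sphere, wherever $P^0$ is not locally zero, it is built from three quadratic forms of norm at most $10$. The operations are a product, a quotient with denominator at least $1/3$, and composition with $\beta$. Its derivatives there, up to order three, are therefore bounded independently of the dimension. By homogeneity,
$$\|\nabla^iP^0(\omega)\|\le C\|\omega\|^{2-i},\qquad0\le i\le3 .$$
On the support of $P_j$ we have $\delta\le\|\omega\|\le\sqrt6$. The chain rule gives $\|\nabla^iP_j\|\le C$ for $i\le2$, and $\|\nabla^3P_j\|\le C/\delta$.

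On the closed support of $P_j$, we also have
$$k\ne0,\qquad\langle v,\theta_j\rangle^2+\langle u,e_j\rangle^2=\|\Pi_jk\|^2\ge\tfrac45\|k\|^2.\tag{8}$$
By (a), $\|\Pi_ik\|^2+\|\Pi_jk\|^2\le\frac32\|k\|^2$ for $i\ne j$. Since $\frac32<\frac85$, the supports are disjoint, and $\sum_jP_j$ obeys the same bounds as a single gate.

None of the constants $C$ depends on $\gamma$. Taking $\gamma$ small proves (I).

*Proof of (II).* The loss is affine in $(s,\sigma)$, so $G$ is obtained by substituting their means. It suffices to show that $w^*(x)=\gamma p_J=\nu\langle\pi(x),\theta_J\rangle$, because this number lies in $[-1,1]$, where $\phi(w)=w+2$.

If $\|x\|\ge\sqrt2$, every $P_j(x,\cdot)$ vanishes, and $w^*=0=\gamma p_J$.

Now let $\|x\|<\sqrt2$ and $a=\langle x,\theta_J\rangle$. We may assume $\gamma\|\psi''\|_\infty\le1/5$. Then the equation $q=\gamma b\,\psi'(a+q)$ has a unique solution, and $|q|\le|a|/4$. Consider the point
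$$v=q\theta_J,\qquad u=\gamma bt\,e_J,\qquad w=\gamma p_J .$$
At this point $\|x+v\|<2$, $\|k\|<1$ and $k=\Pi_Jk$.

We always have $\|k\|\ge\gamma bt$. If $|a|\ge2t$, then $|a+q|>\sqrt2\,t$, so $q=\gamma b(a+q)$ and $|q|\ge\gamma b|a|$. Hence $\|k\|\ge\gamma b|a|/2$ for every $a$. It follows that
$$\frac{p_J^2+w^2+\delta^2}{\|k\|^2}\le\frac2{25}+\frac1{100}<1 .$$

In a neighborhood of this point, therefore, $P_J=p_Jw$ and the cutoff in $H_s$ equals $1$. The other gates vanish there by (8), since $\|\Pi_jk\|^2\le\frac12\|k\|^2$ for $j\ne J$. So
$$\nabla_yG=\big(v-\gamma b\,\psi'(a+q)\theta_J,\ \ u-\gamma bt\,e_J,\ \ w-\gamma p_J\big)=0 .$$
By strong convexity, the point is $y^*(x)$. ∎

## Appendix D: Proof of Theorem 3

We use three standard facts.

- A random sign with mean $a$ has KL divergence at most $a^2$ from a uniform sign.
- Mutual information is at most the average KL divergence from any fixed reference law.
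- By Fano's inequality, identifying a uniform $J\in[N]$ with probability $2/3$ requires information at least $\frac23\log N-\log2$. For the family in Lemma 4, this is at least $M/40$ when $M_0$ is large.

By (a), the points $-\lambda\theta_j$ are at least $\lambda$ apart. By Lemma 3, a solution of either task therefore identifies $J$.

In (I) and (II), use the losses (7) with $b=10\epsilon/(c_0\gamma^2)$, so that $\epsilon=c_0\nu$. Choose $\epsilon_0$ so that $b\le1$.

**Proof of (I).** Take $M=\lfloor c'\mathfrak m\rfloor$ and $t=M^{-1/2}$. For small $c'$ and large $C$, Lemma 4 applies, and the third-derivative bound in Lemma 5 is at most $\rho$.

Draw $J$ uniformly. Let the coordinates of $s$ and of $\sqrt M\sigma$ be independent signs, with the means required by Lemma 5(II). One of these means is $b$, another $M$ are $\pm bt$, and the rest are zero. Each training sample thus has divergence at most $b^2+Mb^2t^2=2b^2$ from uniform signs.

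The functions $f$ and $g$ do not depend on $J$, and the validation set carries no information. Fano's inequality gives $2b^2m_2\ge M/40$. ∎

**Proof of (II).** Take $t^{-2}=c'\mathfrak m$. For small $c'$ and large $C$, we have $t\le1$, the third-derivative bound is at most $\rho$, and $e^{-dt^2/18}\le Q^{-8}$.

Let $N=1$ and $M=d$. Draw $\theta=\theta_1$ and $e_1$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. This family is admissible. Put $s_1\equiv b$. Let $\sqrt d\,\sigma$ have independent sign coordinates with $\mathbb E\sigma=bt\,e_1$. Suppose for a contradiction that $m_2b^2t^2\le1/100$.

Given the training set, the coordinates of $e_1$ are independent. Let $\bar e$ be the posterior mean of $e_1$. The training set carries information at most $m_2b^2t^2$ about each coordinate. Pinsker's inequality gives $\mathbb E\|\bar e\|^2\le2m_2b^2t^2$. Hence $\|\bar e\|\le1/2$ except with probability at most $0.08$.

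Consider a *reference run* of the learner, with the same samples and random seed, in which $H_s$ and $P_1$ are deleted from $g$. Its queries and output are independent of $\theta$. Given the training set, they are also independent of $e_1$.

The true run agrees with the reference run unless some reference query lies in the closed support of a deleted term. By (8), such a query satisfies at least one of the following:

- $\|x+v\|\le3$ and $|\langle x+v,\theta\rangle|\ge t$;
- $v\ne0$ and $\langle v,\theta\rangle^2\ge\frac45\|v\|^2$;
- $u\ne0$ and $\langle u,e_1\rangle^2\ge\frac45\|u\|^2$.

When $\|\bar e\|\le1/2$, the third event implies $|\langle u,e_1-\bar e\rangle|\ge\|u\|/3$. By Hoeffding's inequality, each of the three events then has conditional probability at most $2e^{-dt^2/18}$.

By Lemma 3, a successful output satisfies $|\langle\hat x,\theta\rangle|\ge\|\hat x\|/2>0$. For the reference output, this event obeys the same probability bound. The learner therefore succeeds with probability at most
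$$0.08+(6Q+2)Q^{-8}<2/3,$$
which is a contradiction. So $m_2>1/(100b^2t^2)$, as claimed. ∎

**Proof of (III).** Take $t=(200m_2)^{-1/2}$ and $M=\lfloor c_1dt^2\rfloor$. If $M<M_0$, then $m_2\ge cd$ and the claim holds. Otherwise take the family of Lemma 4 and draw $J$ uniformly.

The inner variable is now $u\in\mathbb R^M$, with loss
$$g(x,u;\sigma)=\tfrac12\|u\|^2-\langle\sigma,u\rangle .$$
Let $\sqrt M\sigma$ have independent sign coordinates with $\mathbb E\sigma=te_J$. Then $y^*(x)=te_J$, and Assumption 2 holds with $\rho=0$.

A validation sample is a set $\xi\subseteq[N]$. Under the law $\mathbb D_1^j$, it contains $j$, and it contains each other index independently with probability $t^3$. Put $a_j=\langle\pi(x),\theta_j\rangle$ and
$$V(x;\xi)=\max_{j\in\xi}(a_j-t)_+-\max_{j\in\xi}(-a_j-t)_+,\qquad E_j(x)=a_j-\mathbb E_{\xi\sim\mathbb D_1^j}V(x;\xi).$$
These functions are $C$-Lipschitz, with $|V|\le\sqrt2$ and $|E_j|\le2\sqrt2$.

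Under $\mathbb D_1^j$, the set $\xi$ meets $\mathcal A(\pi(x))\setminus\{j\}$ with probability at most $18t$. When it does not, $|V-a_j|\le t$. Therefore $|E_j|\le52t$. Define
$$f(x,u;\xi)=5+D\sqrt{1+\|x\|^2}+V(x;\xi)+\sum_jE_j(x)\Big(1-\frac{3\|u-te_j\|}t\Big)_+ .$$
By (a), the summands have disjoint supports. The bound $|E_j|\le52t$ makes each of them $C$-Lipschitz. So $f$ satisfies Assumption 1 with $\alpha=0$ and an absolute constant $L$.

With $\mathbb D_1=\mathbb D_1^J$, we get $R=5+\Phi_{\theta_J}$ exactly. Lemma 3 applies with $\nu=1$.

The training set has divergence at most $m_2Mt^2=M/200$ from uniform signs. Each validation sample has divergence $3\log(1/t)$ from the law that includes every index independently with probability $t^3$. Fano's inequality gives
$$3m_1\log(1/t)\ge M/40-M/200\ge c\,d/m_2 .$$
Since $\log(1/t)\le C\log(2m_2)$, the claim follows. ∎

## Appendix E: Proof of Theorem 1

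**Lower bounds.** For (I), note that
$$\min\{\rho^2,\sqrt d+d/\log Q\}\le2\max\big\{\min\{\rho^2,\sqrt d\},\ \min\{\rho^2,d/\log Q\}\big\},$$
and apply Theorem 3(I) and (II). For (II), the three parts of Theorem 3 bound $m_2^2$, $m_2\log Q$ and $m_1m_2\log(2m_2)$ from below by $cd$. Whenever a hypothesis $\mathfrak m\ge C$ fails, the corresponding bound follows from $m_2\ge1$, because $\epsilon$ is fixed.

**Upper bounds.** We may assume $Q\ge(3A\log(2d))^2$ and $A\ge2$.

For (I), apply Theorem 2(I) with $\Lambda=\min\{\sqrt d,\frac12\log Q\}$. This uses $O(\sqrt d+d/\log Q)$ training samples and at most $Q$ queries. If $\rho^2$ is the smaller term in $m^*$, then $\rho^2\le2d$, and Theorem 2(II) fits within the query budget.

For (II), put $m_0=\min\{m_1,m_2,\log Q\}$ and
$$\Lambda=\min\big\{d,\ \max\{1,m_0/(2A)\}\big\}.$$
If $m_1,m_2\ge2A$ and $m_2m_0\ge4A^2d$, then $A\Lambda\le m_1$, $A(\Lambda+d/\Lambda)\le m_2$ and $Ae^\Lambda\log(2d)\le Q$. Theorem 2(I) completes the proof. ∎
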